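\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\cape}{\mathsf{CAPE}}
\newcommand{\vect}{\mathbf}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\newcommand{\dtail}{\delta_{\mathrm{tail}}}

\begin{document}
\title{A Short Proof and a Correction of the Privacy Theorem for Distributed Computation with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sites that hold sensitive data can estimate a joint average accurately by masking their messages with noise that cancels in the sum. The Correlation Assisted Private Estimation ($\cape$) protocol of Imtiaz, Mohammadi and Sarwate works in this way, and its privacy theorem was derived by inverting a block covariance matrix. This paper gives a one-paragraph proof that rests on a single scalar covariance being zero: the adversary's view is equivalent to a local Gaussian mechanism together with an independent central one. The proof determines every valid pair $(\epsilon,\delta)$, for any number of colluding sites. It also shows that the theorem cannot be proved exactly as published, because its constant is too small for the stated adversary whenever there are $S\ge 3$ sites. We prove the theorem with the best possible constant. For the smaller observation that the original proof analyzes, we prove the published constant when $3\nmid S$ and disprove it when $3\mid S$.
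\end{abstract}

\section{Introduction}
Research groups often want statistics of their combined data but cannot exchange the records. Differential privacy (DP)~\cite{dwork2006,ourdata} limits what their messages reveal. If each of $S$ sites protects its message independently, however, the noise variance of the joint average is $S$ times what a trusted curator would need. The $\cape$ protocol~\cite{cape} reduces this cost by making most of the noise sum to zero. The messages are then dependent, so a privacy proof has to treat them jointly. The main theorem of~\cite{cape}, Theorem~1 there, addresses this problem when fewer than a third of the sites collude with the aggregator. We show that a change of variables at each site removes the dependence.

\medskip\noindent\textbf{Related Works.}
The proof in~\cite{cape} assembles a joint covariance matrix, inverts one block, forms a Schur complement and evaluates a quadratic form. The same proof and constant appear in~\cite{fmri}, with the restriction $\epsilon\in(0,1)$. Several later works analyze related protocols. Sabater et al.~\cite{gopa} use pairwise canceling noise on a graph, and bound the privacy loss by spreading the change in one input over the honest vertices. Vithana et al.~\cite{cordp} condition one message on all the others and optimize the noise correlation. Closest to our result is that of Allouah et al.~\cite[Theorem~1]{decor}, who obtain a R\'enyi DP bound from the spectrum of the graph Laplacian. On the complete graph of honest sites, with matching variances, their expression agrees with our~\eqref{eq:sigma}. That constant could thus also be reached by reducing $\cape$ to their model. Our proof of it needs no such reduction, and no matrix inverse, eigendecomposition or conditional distribution.

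The tools we use are standard. The exact privacy curve of the Gaussian mechanism is due to Balle and Wang~\cite{balle}, and Dong et al.~\cite{gdp} developed its parameter into a privacy measure. The independence of a suitably weighted sum and difference of two Gaussians is classical, as is that of a Gaussian sample's mean and residuals. In the central model, Lebeda~\cite{lebeda} analyzed a different correlated mechanism by mapping it invertibly to one with independent noise and one more coordinate; our argument is similar in spirit. We are not aware of an earlier statement of the decomposition of $\cape$ given here, or of the correction.

\medskip\noindent\textbf{Our Contribution.}
Our aim is a proof of the privacy of $\cape$ in which every step can be checked by inspection. The results are as follows.
\begin{itemize}
\item We prove the exact privacy guarantee against the adversary of~\cite{cape}, for every $\epsilon\ge0$ and every coalition size (Theorem~\ref{thm:full}).
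\item We give an equally short analysis of the vector studied in the original proof. It yields the published constant whenever that constant is valid for this vector (Theorem~\ref{thm:reduced}).
\item We show that the published statement is false for its stated adversary when $S\ge3$, and that multiplying the noise variance by $5/2$ restores it (Proposition~\ref{prop:scope}).
\end{itemize}
No result of~\cite{cape} is used in the proofs.

\section{Data and Privacy Model}\label{sec:model}
\noindent\textbf{Notation.}
We write $\phi$ for the standard normal density and $Q(t)=\int_t^\infty\phi(x)\,dx$. For $\epsilon\ge0$ and $\sigma>0$, put $t=\epsilon/\sigma-\sigma/2$ and
\[
\dopt(\epsilon,\sigma)=Q(t)-e^{\epsilon}Q(t+\sigma),
\qquad
\dtail(\epsilon,\sigma)=\frac{2\phi(t)}{t}.
\]
The second quantity is used only when $t>0$, that is, when $\epsilon>\sigma^2/2$.

\medskip\noindent\textbf{Distributed Data Setting.}
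Each of $S$ sites holds $N/S$ samples in $[0,1]$. Site $s$ has data $\vect{x}_s$ with mean $a_s$. Replacing one sample changes $a_s$ by at most $\Delta=S/N$, and this value is attained. In $\cape$, the sites draw $\hat e_s\sim\mathcal N(0,\tau^2)$ and $g_s\sim\mathcal N(0,\tau^2/S)$, all independently. The sum $E=\sum_{s=1}^S\hat e_s$ is computed by secure aggregation~\cite{secagg} and broadcast. The messages and the final estimate are
\[
\hat a_s=a_s+g_s+\hat e_s-\frac ES,
\qquad
a_{\mathrm{cape}}=\frac1S\sum_{s=1}^S\hat a_s=\frac1S\sum_{s=1}^S(a_s+g_s).
\]
As in the proof in~\cite{cape}, secure aggregation is idealized: it works over the reals and reveals only $E$. We abbreviate $\rho^2=(1+1/S)\tau^2$.

\medskip\noindent\textbf{Trust/Collusion Model.}
Everyone follows the protocol. Sites $1,\dots,S_H$ are honest, where $S_H\ge1$. The other $S_C=S-S_H$ sites and the aggregator give the adversary all they know. The adversary's \emph{view} is therefore
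\[
V=(\hat a_1,\dots,\hat a_S,\,E,\,C),
\qquad\text{where } C=(\vect{x}_s,\hat e_s,g_s)_{s>S_H}.
\]
We split $E=E_H+E_C$ into the sums over honest and colluding sites. Two datasets are \emph{neighbors} if they differ in one sample at one honest site.

\begin{Def}[Differential Privacy~\cite{dwork2006,ourdata}]
An observation is $(\epsilon,\delta)$-DP if its laws $P,P'$ under any two neighbors satisfy $P(B)\le e^\epsilon P'(B)+\delta$ for every event $B$. We say that it has \emph{level} $\sigma$ if, for every $\epsilon\ge0$, it is $(\epsilon,\delta)$-DP exactly when $\delta\ge\dopt(\epsilon,\sigma)$.
\end{Def}

\noindent The level is the best Gaussian DP parameter in the sense of~\cite{gdp}. We include the proof of the following known fact so that the paper is self-contained.

\begin{lemma}[Gaussian Mechanism~\cite{balle}]\label{lem:gauss}
Suppose that, up to a fixed invertible change of variables, an observation consists of a Gaussian vector with identity covariance and an independent variable whose law does not depend on the honest data. If the largest distance between the Gaussian means under neighbors is $\sigma>0$, then the observation has level $\sigma$. Moreover, $\dopt(\epsilon,\sigma)\le\dtail(\epsilon,\sigma')$ whenever $\sigma\le\sigma'<\sqrt{2\epsilon}$.
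\end{lemma}

\begin{proof}
Equal means give equal laws, so let the means be at distance $r>0$. The log-likelihood ratio $z$ is $\mathcal N(r^2/2,r^2)$ under $P$ and $\mathcal N(-r^2/2,r^2)$ under $P'$. The difference $P(B)-e^\epsilon P'(B)$ is largest for $B=\{z>\epsilon\}$, where it equals $\dopt(\epsilon,r)$. With $t=\epsilon/r-r/2$ we have $e^\epsilon\phi(t+r)=\phi(t)$, and hence
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial r}\dopt(\epsilon,r)=\phi(t)>0.
\end{equation}
So the worst case is $r=\sigma$. The last claim follows from~\eqref{eq:deriv} and the bound $Q(t)\le\int_t^\infty(x/t)\phi(x)\,dx=\phi(t)/t$ for $t>0$.
\end{proof}

\section{Privacy of Correlation Assisted Private Estimation}

\subsection{Existing Approach}\label{sec:existing}
Theorem~1 of~\cite{cape} takes $S_C=\lceil S/3\rceil-1$. In our notation it asserts $(\epsilon,\dtail(\epsilon,\sigma_z))$-DP, where
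\begin{equation}\label{eq:published}
\sigma_z^2=\frac{\Delta^2}{\rho^2}\Big(1+\frac{\kappa}{S_H}\Big),
\qquad
\kappa=2+\frac{9S_C^2}{S(S+1)-3S_C^2}.
\end{equation}
Here $\Delta^2/\rho^2=S^3/(\tau^2N^2(S+1))$, and the parameter $\mu_z$ of~\cite{cape} is $\sigma_z^2/2$. The condition $\epsilon>\mu_z$ is implicit, since otherwise the stated $\delta$ is negative or undefined. We call this assertion, for all $\tau>0$ and $\epsilon>\mu_z$, the \emph{published guarantee}.

The adversary described in~\cite{cape} knows $V$. The calculation there is carried out for the smaller observation
\[
\vect y=(\hat a_1,\dots,\hat a_{S_H},E_H),
\]
by inverting its covariance matrix. The two observations are not equivalent in general, so we treat both.

\subsection{Proposed Proof: One Local and One Central Mechanism}

\begin{theorem}[Privacy of $\cape$]\label{thm:full}
In the setting of Section~\ref{sec:model}, with any $0\le S_C<S$, the view $V$ has level $\sigma$, where
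\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\Delta^2}{\rho^2}\Big(1+\frac{S}{S_H}\Big)
=\frac{S^3}{\tau^2N^2(S+1)}\cdot\frac{2S-S_C}{S-S_C}.
\end{equation}
In particular, for every $\epsilon>\mu=\sigma^2/2$, each honest site is guaranteed $(\epsilon,\delta)$-DP with $\delta=2\frac{\sigma}{\epsilon-\mu}\,\phi\big(\frac{\epsilon-\mu}{\sigma}\big)$.
\end{theorem}

\begin{Rem}
The last sentence is the statement of~\cite{cape} with $\kappa$ replaced by $S$. Since $\sigma$ increases with $S_C$, it covers all coalitions of at most $S_C$ sites. Since the level is exact, every valid $(\epsilon,\delta)$ guarantee for $V$ follows from the theorem.
\end{Rem}

\begin{proof}
For $s\le S_H$ define
\[
u_s=a_s+g_s+\hat e_s,
\qquad
v_s=a_s+g_s-\frac{\hat e_s}{S},
\qquad\text{and let } v=\sum_{s\le S_H}v_s .
\]
Then $\operatorname{cov}(u_s,v_s)=\tau^2/S-\tau^2/S=0$, and different sites use independent noise. Thus the jointly Gaussian variables $u_1,\dots,u_{S_H},v$ are independent of each other and of $C$, with $\operatorname{var}(u_s)=\rho^2$ and $\operatorname{var}(v)=S_H\rho^2/S$. The identities
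\[
u_s=\hat a_s+\frac ES,
\qquad
v=\sum_{s\le S_H}u_s-\Big(1+\frac1S\Big)(E-E_C)
\]
compute $(u_1,\dots,u_{S_H},v,C)$ from $V$. Conversely, the second recovers $E$, the first then recovers the honest messages, and $(E,C)$ gives the remaining messages. Replacing a sample at site $s$ moves only the means of $u_s$ and $v$, both by the change in $a_s$. After each variable is divided by its standard deviation, the largest squared displacement is
\[
\frac{\Delta^2}{\rho^2}+\frac{S\Delta^2}{S_H\rho^2}=\sigma^2 .
\]
Lemma~\ref{lem:gauss} completes the proof.
\end{proof}

The two terms have a direct meaning. The adversary learns exactly what it would learn if each honest site released its own noisy mean $u_s$ and a trusted curator independently released the noisy honest total $v$.

\begin{Rem}[Unequal Sites]
Suppose that site $s$ has $N_s$ samples and uses the variances $\tau_s^2$ and $\tau_s^2/S$. The covariance of $u_s$ and $v_s$ still vanishes. For changes at honest site $k$, the same proof gives the squared level
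\[
\frac{S}{(S+1)N_k^2}\bigg(\frac1{\tau_k^2}+\frac{S}{\sum_{s\le S_H}\tau_s^2}\bigg).
\]
\end{Rem}

\subsection{Recovering the Published Constant}
We now turn to $\vect y$, which can also be handled without inverting a matrix.

\begin{theorem}[Privacy of the Reduced Observation]\label{thm:reduced}
For any $0\le S_C<S$, the vector $\vect y$ has level $\sigma_y$, where
\begin{equation}\label{eq:sigmay}
\sigma_y^2=\frac{\Delta^2}{\rho^2}\bigg(1-\frac1{S_H}+\frac{S(S+1)}{S_H(S+S_HS_C)}\bigg).
\end{equation}
If $S_C=\lceil S/3\rceil-1$, then $\sigma_y$ is less than, equal to, or greater than $\sigma_z$ according as $S\equiv1$, $2$, or $0\pmod 3$. In particular, the published guarantee holds for $\vect y$ when $3\nmid S$.
\end{theorem}

\begin{proof}
Let $\vect r$ be the vector of honest messages with their average subtracted from each entry, and let
\begin{equation}\label{eq:w}
w=\sum_{s\le S_H}\hat a_s-\frac{S_C}{S}E_H=\sum_{s\le S_H}(a_s+g_s)-\frac{S_H}{S}E_C .
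\end{equation}
Then $\vect y$ and $(\vect r,w,E_H)$ determine each other. The common term $E/S$ cancels in $\vect r$, so $\vect r$ is the orthogonal projection of $(a_s+g_s+\hat e_s)_{s\le S_H}$ onto the zero-sum subspace. It has variance $\rho^2$ in every direction of that subspace. The residuals of an i.i.d.\ Gaussian sample are independent of its sum. Applying this to the honest $g_s$ and to the honest $\hat e_s$ shows that $\vect r$, $w$ and $E_H$ are independent. Also,
\[
\operatorname{var}(w)=\frac{S_H\tau^2}{S}+\frac{S_H^2S_C\tau^2}{S^2}=\rho^2\,\frac{S_H(S+S_HS_C)}{S(S+1)} .
\]
Changing one $a_s$ by $d$ moves $\vect r$ by squared length $d^2(1-1/S_H)$, moves $w$ by $d$, and leaves $E_H$ fixed. Lemma~\ref{lem:gauss} gives~\eqref{eq:sigmay}.

Since $\kappa+1=3S(S+1)/(S(S+1)-3S_C^2)$, the difference $\sigma_z^2-\sigma_y^2$ has the sign of
\[
3(S+S_HS_C)-\big(S(S+1)-3S_C^2\big)=S(3S_C+2-S).
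\]
In the three cases, $3S_C+2-S$ equals $1$, $0$ and $-1$.
\end{proof}

\begin{Rem}[Source of the Discrepancy]\label{rem:gap}
Passing from $V$ to $\vect y$ discards $E_C$. The last term of~\eqref{eq:w} then counts as protective noise, although the colluding sites generated it and can subtract it. Without that term, the bracket in~\eqref{eq:sigmay} becomes $1-1/S_H+(S+1)/S_H$, which confirms~\eqref{eq:sigma} by a second route. There is also a smaller algebraic issue. The inverse covariance of the honest messages is $\rho^{-2}(\mathbf I+\frac{1}{S_C+1}\vect 1\vect 1^\top)$, whereas~\cite{cape} uses the coefficient $2/S_H$. The two coefficients agree only when $S=3S_C+2$.
\end{Rem}

\subsection{Utility Analysis}
The correction costs only a constant factor, so the advantage of $\cape$ over independent noise remains linear in $S$.

\begin{prop}[Gain at Equal Privacy]
Let $S_C<S/3$, and calibrate the pooled Gaussian mechanism, the scheme with independent Gaussian noise at each site, and $\cape$ to the same level $\sigma$. The noise variances of their final estimates satisfy
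\[
\frac{\tau_{\mathrm{cape}}^2}{\tau_{\mathrm{pool}}^2}=\frac{S}{S+1}\Big(1+\frac S{S_H}\Big)<\frac52,
\qquad
\frac{\tau_{\mathrm{ind}}^2}{\tau_{\mathrm{cape}}^2}>\frac{2(S+1)}5 .
\]
\end{prop}

\begin{proof}
Lemma~\ref{lem:gauss} gives $\tau_{\mathrm{pool}}^2=1/(N\sigma)^2$ and $\tau_{\mathrm{ind}}^2=S/(N\sigma)^2$. Substitute~\eqref{eq:sigma}, and use $\tau_{\mathrm{cape}}^2=\tau^2/S^2$ and $S/S_H<3/2$.
\end{proof}

\subsection{Scope of the Published Guarantee}
Whether the constant~\eqref{eq:published} is valid depends on what is observed. The next result settles this for $V$, for $\vect y$, and for the weaker reading in which one release is examined at a time.

\begin{prop}\label{prop:scope}
Let exactly $S_C=\lceil S/3\rceil-1$ sites collude. The published guarantee holds
\begin{enumerate}
\item[(a)] for $V$ if and only if $S\le2$;
\item[(b)] for $\vect y$ if and only if $3\nmid S$;
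\item[(c)] for every $S$, for $a_{\mathrm{cape}}$ alone, and for any one honest message together with $(E,C)$;
\item[(d)] for every $S$, for $V$, if the protocol is run with $\frac52\tau^2$ in place of $\tau^2$ while $\sigma_z$ is kept unchanged. No smaller factor works for all $S$.
\end{enumerate}
In the failing cases of (a) and (b), it fails at every fixed $\epsilon>0$ once $\tau$ is large enough. Restricting to $\epsilon\in(0,1)$ therefore does not repair it.
\end{prop}

\begin{proof}
See Appendix~\ref{app:scope}.
\end{proof}

\section{Numerical Results}
Table~\ref{tab:num} gives rounded values of the formulas at $\epsilon=1/2$; no proof depends on them. In the first row no site colludes, so $V$ and $\vect y$ are equivalent and the gap comes from the algebraic issue in Remark~\ref{rem:gap}. In the second row the published guarantee is valid for $\vect y$. The omission of $E_C$ nevertheless makes it understate the $\delta$ needed for $V$ by a factor of about $30$.

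\begin{table}[ht]
\centering
\caption{Published $\delta$ and smallest valid $\delta$ for the view $V$, at $\epsilon=1/2$}
\label{tab:num}
\begin{tabular}{cccccccc}
\toprule
$S$ & $S_C$ & $N$ & $\tau$ & $\sigma_z^2$ & $\sigma^2$ & published & smallest valid\\
\midrule
$3$ & $0$ & $300$ & $0.25$ & $0.0020$ & $0.0024$ & $6.6\times10^{-29}$ & $5.6\times10^{-27}$\\
$100$ & $33$ & $10^4$ & $0.1$ & $0.0104$ & $0.0247$ & $1.3\times10^{-6}$ & $4.0\times10^{-5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
A weighted sum and difference of each site's two noise terms turn the adversary's view of $\cape$ into independent Gaussian variables, only two of which depend on any given sample. This gives the exact privacy guarantee in a few lines. The published constant has to be enlarged, but the protocol stays within a factor $5/2$ of the pooled noise variance at equal privacy. The analysis assumes ideal secure aggregation and places no restriction on the coalition size. An implementation must still respect the collusion threshold of its aggregation protocol and account for finite precision.

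\section*{Appendix}
\appendix
\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}
\begin{proof}
By Lemma~\ref{lem:gauss}, an observation of level at most $\sigma_z$ satisfies the published guarantee. For the converse, suppose that its level is $\sigma'=\gamma\sigma_z$, with $\gamma>1$ independent of $\tau$. Fix $\epsilon>0$, and put $\bar\sigma=(\sigma'+\sigma_z)/2$ and $t(r)=\epsilon/r-r/2$. The numbers $\sigma_z<\bar\sigma<\sigma'$ are all proportional to $1/\tau$, so $t(\sigma')>0$ for large $\tau$. Integrating~\eqref{eq:deriv} over $[\bar\sigma,\sigma']$ then gives $\dopt(\epsilon,\sigma')\ge(\sigma'-\bar\sigma)\,\phi(t(\bar\sigma))$. Therefore
\[
\frac{\dopt(\epsilon,\sigma')}{\dtail(\epsilon,\sigma_z)}
\ge\frac{(\sigma'-\bar\sigma)\,t(\sigma_z)}{2}\,
\exp\!\Big(\frac{t(\sigma_z)^2-t(\bar\sigma)^2}{2}\Big).
\]
As $\tau\to\infty$, the first factor tends to $(\gamma-1)\epsilon/4>0$ and the exponent tends to $+\infty$. So the guarantee fails for all large $\tau$.

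It remains to compare levels with $\sigma_z$. Since $3S_C<S$, we have $2\le\kappa<7/2$.

(a) By~\eqref{eq:published} and~\eqref{eq:sigma}, $\sigma\le\sigma_z$ if and only if $S\le\kappa$. This holds for $S\le2$. It fails for $S=3$, where $\kappa=2$, and for all $S\ge4$.

(b) The comparison is part of Theorem~\ref{thm:reduced}.

(c) The estimate $a_{\mathrm{cape}}$ has sensitivity $1/N$ and variance $\tau^2/S^2$, so its squared level is $(\Delta^2/\rho^2)(1+1/S)\le\sigma_z^2$. For a single message, say $\hat a_1$, part (a) lets us assume $S\ge3$, so that $S_H\ge2$. With $u_1,v_1$ as in the proof of Theorem~\ref{thm:full}, the observation $(\hat a_1,E,C)$ is equivalent to $(u_1,v',C)$, where
\[
v'=u_1-\Big(1+\frac1S\Big)E_H=v_1-\Big(1+\frac1S\Big)\sum_{s=2}^{S_H}\hat e_s .
\]
These three components are independent. Both $u_1$ and $v'$ have mean $a_1$, and $\operatorname{var}(v')\ge(S_H-1)\rho^2\ge S_H\rho^2/2$. The squared level is thus at most $(\Delta^2/\rho^2)(1+2/S_H)\le\sigma_z^2$.

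(d) Multiplying the noise variance by a factor divides $\sigma^2$ by that factor. The ratio $\sigma^2/\sigma_z^2=(S_H+S)/(S_H+\kappa)$ is less than $5/2$ because $S_H>2S/3$, and it tends to $5/2$ as $S\to\infty$.
\end{proof}

\end{document}
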